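\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}

\title{The Overlap Exponent of Adaptive Clustering\\ from Weak Gaussian Pairwise Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of splitting $n$ items into two clusters from Gaussian pairwise measurements that may be chosen adaptively. Each pair is measured at most once and each item at most $d$ times. When $d$ is below the Kesten--Stigum sampling rate $\alpha_c$, no fixed choice of pairs does better than chance. We determine what adaptivity can achieve there, in the limit $n\to\infty$ followed by $\alpha_c\to\infty$, when both $d$ and $\alpha_c/d$ exceed every power of $\log\alpha_c$. The best overlap is $\exp(-(1+o(1))\alpha_c/(4\log_2 d))$, and the largest fraction of the items that can be labeled reliably has twice this exponent. A linear-time algorithm attains both exponents. The converse rests on a bound, with sharp constant, for the norm of a random matrix whose sparsity pattern is chosen while its entries are revealed.
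\end{abstract}

\section{Introduction}

\subsection{Problem and model}

Let $n$ items carry independent uniform labels $\sigma_i\in\{\pm1\}$. To each pair of items is attached the measurement
\begin{equation}
s_{ij}=\theta\sigma_i\sigma_j+g_{ij},
\label{model}
\end{equation}
where $\theta>0$ is known and the $g_{ij}$ are independent standard Gaussians. Up to a shift, this is the two-cluster Gaussian model of Saade, Lelarge, Krzakala and Zdeborov\'a \cite{SLKZ}. They read the measurements along an Erd\H{o}s--R\'enyi graph of average degree $\alpha$, and locate the threshold for partial recovery at
\[
\alpha_c=\frac{1}{\EE\tanh^2(\theta s_{12})}=\frac{1+o(1)}{\theta^{2}}\qquad(\theta\to0).
\]

In this problem the measurement graph is chosen by the experimenter, who could look at the first answers before asking the next questions. We ask how much can be learned in this way with far fewer than $\alpha_c$ measurements per item. The budget has to be imposed on each item, since otherwise one could compare a fraction of the items with a single reference.

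A \emph{strategy with budget $d$} reads measurements one at a time. The next pair may depend on all previous answers and on private randomness. No pair is read twice, and no item belongs to more than $d$ of the pairs read. The strategy then returns guesses $\hat\sigma_i\in\{\pm1\}$. For a set $S$ of items let
\[
\mathrm{ov}(S)=\frac1{|S|}\Big|\sum_{i\in S}\hat\sigma_i\sigma_i\Big| ,
\]
so that $\mathrm{ov}([n])$ is the overlap used in \cite{SLKZ}. We study two quantities. The first is the \emph{optimal overlap}
\[
Q(\theta,d)=\limsup_{n\to\infty}\ \sup_{\text{strategies}}\EE\,\mathrm{ov}([n]).
\]
The second is the \emph{reliable fraction} $F(\theta,d)$. It is the supremum of those $\delta$ such that, for all large $n$, some strategy also returns a set $S$ with $|S|\ge\delta n$ and $\EE\,\mathrm{ov}(S)\ge0.9$. Any other constant in $(0,1)$ would give the same results.

We work with weak measurements and a budget well below the threshold:
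\begin{equation}
\theta\to0,\qquad \frac{\log\min(d,\alpha_c/d)}{\log\log\alpha_c}\to\infty .
\label{regime}
\end{equation}
This includes $d=\lfloor\alpha_c^{\,a}\rfloor$ for every $0<a<1$. The limit $n\to\infty$ is always taken first.

\subsection{Motivation and related work}

A budget per item is natural when each comparison uses up part of a sample, or the time of a participant. For random sampling, partial recovery is impossible below $\alpha_c$ \cite{LMX}. Above it, the outlier of the non-backtracking operator predicted in \cite{SLKZ} was established in \cite{SM}. A careful choice of graph does not help if it is made in advance: by the information-percolation bounds of \cite{AB,PW}, the overlap tends to zero on all fixed graphs of maximum degree $d<1+\alpha_c$.

Adaptive sampling has mostly been studied for almost exact or exact recovery under a total budget. The closest work is that of Yun and Proutiere \cite{YP}, who label a small reference set and then classify the other items against it. See also \cite{MS,TKVT,BMOT}. In \cite{YP,MS} the number of measurements involving a reference item diverges with $n$. These results do not determine $Q$ or $F$.

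Our converse needs the norm of an adaptively sampled noise matrix. For a fixed pattern with $d$ entries per row, Bandeira and van Handel \cite{BvH} show that the norm is $O(\sqrt d+\sqrt{\log n})$. For an adaptive pattern, matrix martingale inequalities such as \cite{Tropp} give the order $\sqrt{d\log n}$. Neither is precise enough here.

Several ingredients are borrowed. Discarding components that fail a test is the post-selection used by Knill in fault-tolerant computation \cite{Knill}. Our blocks are versions of Dyson's hierarchical ferromagnet \cite{Dyson}, and the last stage of the algorithm is a broadcast on trees \cite{EKPS}. Union bounds over connected sets and over level sets of a vector are familiar from \cite{BL,FKS}. The covariance bound of Lemma~\ref{lem:cov} is essentially due to Wang \cite{Wang}.

\subsection{Outline and main results}

\begin{theorem}\label{thm:main}
For the model (\ref{model}) in the regime (\ref{regime}),
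\begin{align*}
Q(\theta,d)&=\exp\Big(-(1+o(1))\frac{\alpha_c}{4\log_2 d}\Big),\\
F(\theta,d)&=\exp\Big(-(1+o(1))\frac{\alpha_c}{2\log_2 d}\Big).
\end{align*}
Both exponents are attained by strategies that run in time $O(nd)$ and use $O(\log\alpha_c)$ rounds of measurements.
\end{theorem}

For random sampling the relevant parameter is the ratio of the sampling rate to $\alpha_c$. Here the budget enters only through $\log_2d$, which is the number of times a fully measured group of items can be doubled. Raising the budget from $\alpha_c^{0.1}$ to $\alpha_c^{0.9}$ divides the exponents by nine and no more.

In Sec.~\ref{sec:alg} we describe the algorithm and prove the lower bounds. In Sec.~\ref{sec:matrix} we prove the matrix inequality, Theorem~\ref{thm:norm}. In Sec.~\ref{sec:converse} we deduce the upper bounds.

\section{Algorithm}
\label{sec:alg}

Put $\kappa=\alpha_c/(2\log_2d)$ and $\ell=\log\alpha_c$, and fix $\eta\in(0,1)$. By (\ref{regime}), every fixed positive power of $d$ or of $\alpha_c/d$ dominates every power of $\ell$.

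\subsection{Blocks and tests}

The algorithm builds disjoint \emph{blocks} of items. It groups existing blocks into tuples, reads some pairs inside each tuple, and keeps the tuple as a new block if the answers pass a test. Given their number, the blocks kept are i.i.d. The law of the labels in a block is invariant under a global flip.

We say that a kind of block has \emph{cost} $x$ if the number produced, divided by $n$, tends to $e^{-x}$ in probability. Suppose that tuples consist of at most $d$ blocks of one kind and at most $d$ fresh items, and are kept with probability $q$. Reserving half of the items as fresh ones, we increase the cost by at most $\log(1/q)+\log(2d)$. There will be $O(\ell)$ such steps, so the terms $\log (2d)$ sum to $o(\kappa)$. We ignore shortages of blocks, whose probability vanishes as $n\to\infty$.

The \emph{test} of $t$ unread pairs at level $\tau\ge0$ accepts if $t^{-1/2}\sum s_{ij}\ge\tau$. Let $\Psi$ be the Gaussian tail function. Given the labels, the test accepts with probability
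\[
\Psi(\tau-z),\qquad z=\theta t^{-1/2}\sum\sigma_i\sigma_j .
\]
The law of $z$ will always be symmetric. A test therefore adds to the cost at most
\begin{equation}
\log(2/\Psi(\tau))\le\tau^2/2+O(1+\tau).
\label{cost}
\end{equation}
Since $x\le-\Psi'(x)/\Psi(x)\le x+1/x$ for $x>0$, we also have
\begin{equation}
\Psi(\tau-z)=\Psi(\tau)\,e^{(1+o(1))\tau z}
\label{tilt}
\end{equation}
uniformly when $\tau\to\infty$ and $|z|=o(\tau)$. Passing a test thus acts on the labels as a ferromagnetic coupling.

\subsection{A hierarchical ferromagnet}

Let $L=\lfloor\log_2d\rfloor-1$, $N=2^L$ and $a=(1+\eta)/L$. Start from single items. For $l=0,\dots,L-1$, join two blocks $A,A'$ of size $2^l$ if the $4^l$ pairs between them pass the test at level $\tau=a/\theta$. Each item is measured fewer than $d/2$ times. By (\ref{cost}), blocks of size $N$ have cost at most
\begin{equation}
L\tau^2/2+o(\kappa)=(1+\eta)^2\kappa+o(\kappa).
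\label{maincost}
\end{equation}
This is the only step with a non-negligible cost. The couplings of the $L$ levels add up to $1+\eta$, while only their squares are paid for.

Write $m_A$ for the mean label in $A$. In each test $z=\theta|A|m_Am_{A'}$, so $|z|/\tau\le\theta^2dL\to0$. By (\ref{tilt}), the labels in a block of size $N$ have a law proportional to $\exp(\mathcal H+o(N))$, where
\[
\mathcal H=a\sum_{\text{joins }(A,A')}|A|\,m_Am_{A'} .
\]
Here we used $a\sum|A|=(1+\eta)N/2$.

Under the product measure of mean $m$, the function $\mathcal H$ has expectation $(1+\eta)Nm^2/2$. The relative entropy of that measure with respect to the uniform one is $N(m^2/2+O(m^4))$. Taking $m$ small, the Gibbs variational principle gives $\EE_{\rm unif}\,e^{\mathcal H}\ge e^{4c_0N}$ for some $c_0=c_0(\eta)\in(0,1/4]$. Hence a block satisfies $\mathcal H\ge3c_0N$ with probability $1-o(1)$.

Let $q_l$ be the average of $m_A^2$ over the sub-blocks of size $2^l$. By convexity $q_l$ is non-increasing, and $q_l\le1$. With $l_0=\lfloor c_0L\rfloor$,
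\[
\mathcal H\le\frac{aN}{2}\sum_{l<L}q_l\le N(c_0+q_{l_0}).
\]
So $\EE q_{l_0}\ge2c_0-o(1)$. From each block we retain one uniformly chosen sub-block $A$ of size $2^{l_0}$. With $c=c_0/2$, it satisfies
\begin{equation}
d^{\,c}\le|A|\le d/2,\qquad \PP(|m_A|\ge c)\ge c .
\label{seed}
\end{equation}

\subsection{Pure blocks}

Call a block \emph{pure} if all its labels are equal. Put $T=\ell^2$ and $K=\lfloor|A|^{1/2}\rfloor$. Take a block $A$ and $K$ fresh items. For each fresh item $j$, test the pairs between $j$ and $A$ at level $T/(\theta|A|^{1/2})$. If all $K$ tests accept, keep the fresh items as a new block. The tests are independent given the labels of $A$, so the added cost is $O(\alpha_cT^2/K)=o(\kappa)$.

Since $\theta^2|A|\to0$, (\ref{tilt}) applies, and the test of $j$ has weight $\exp(T\sigma_jm_A+o(T))$. After summing over the fresh labels, the law of the labels of $A$ is reweighted by $\exp(KT(|m_A|+o(1)))$. By (\ref{seed}), the event $|m_A|\le c/2$ then has probability at most $c^{-1}e^{-KT(c/2-o(1))}$. Outside this event, each fresh label differs from $\sign(m_A)$ with probability at most $e^{-T(c-o(1))}$. The new block is therefore impure with probability at most $e^{-cT/2}$.

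Next we double these blocks. Join two blocks of size $K'\ge K$ if a perfect matching between them passes the test at level $\tau=T/z_0$, where $z_0=\theta\sqrt{K'}$. The acceptance probability is largest when all labels agree. For two pure blocks with opposite labels it is smaller by the factor
\[
\Psi(\tau+z_0)/\Psi(\tau-z_0)\le e^{-2\tau z_0}=e^{-2T},
\]
as one sees by comparing the two densities on $[\tau,\infty)$. If the blocks are impure with probability $\epsilon\le1/2$, their union is pure with probability $(1-\epsilon)^2/2$ before the test. After the test it is impure with probability at most $e^{-2T}+16\epsilon$.

After $O(\ell)$ doublings we have blocks of a size $K_0\ge\theta^{-5}$ that are pure with probability $1-o(1)$. The added cost is $O(\ell(1+\alpha_cT^2/K))=o(\kappa)$. Each of their items has been measured at most $d/2+O(\ell)<d$ times.

\subsection{A reliable set of linear size}

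We now merge all these blocks, without rejecting any. Give every item the guess $\hat\sigma_i=1$. Write $\xi_i=\hat\sigma_i\sigma_i$, and let $m$ be the mean of $\xi$ in a block. Initially $\EE|m|=1-o(1)$.

To merge two blocks of size $k$ with means $m,m'$, draw $t=\lceil\sqrt k\rceil$ items from each without replacement, and match them in the order drawn. Read these pairs and compute $Z=\sum\hat\sigma_i\hat\sigma_js_{ij}$. Multiply the guesses in the second block by $\sign(Z)$, and discard the $2t$ items used.

Given $\xi$, the matched products $\xi_i\xi_j$ have mean $mm'$ and pairwise covariance at most $(k-1)^{-2}$. Thus $\Delta=Z/(\theta t)-mm'$ satisfies $\EE\Delta^2\le3/(\theta^2t)$. If $Z$ and $mm'$ have opposite signs, then $\min(|m|,|m'|)\le|\Delta|^{1/2}$. In all cases,
\[
\Big|\frac{m+\sign(Z)m'}2\Big|\ge\frac{|m|+|m'|}2-|\Delta|^{1/2}.
\]
Discarding the used items changes the mean by at most $2t/k$. One level of merging therefore lowers $\EE|m|$ by $O(\theta^{-1/2}k^{-1/8})$.

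Start from a number of blocks that is a power of two, and merge until one block is left. The sizes grow geometrically from $K_0$. The total loss in $\EE|m|$ is thus $O(\theta^{1/8})$, uniformly in $n$, and a fraction $1-o(1)$ of the items involved survives. By (\ref{maincost}) we can obtain at least $\delta n$ items, where
\[
\delta=e^{-(1+3\eta)\kappa}.
\]
Let $S$ be a uniform subset of $\lceil\delta n\rceil$ of them. By Jensen's inequality $\EE\,\mathrm{ov}(S)=1-o(1)$. As $\eta$ is arbitrary, this proves the lower bound on $F$.

\subsection{Spreading the labels}

The set $S$ alone gives an overlap of order $\delta$. To reach $\sqrt\delta$, we pass a weak bias to many more items.

Using a separate half of the items, we build $b$-ary trees of height $r$, with $b=d-1$ and $r=\lceil\ell\rceil$. A tree of height $h+1$ is made of a fresh item and $b$ trees of height $h$. It is kept if each of the $b$ measurements between the fresh item and the roots is at least $j_0/\theta$, where $j_0=1/(\ell^2\sqrt d)$. The $b$ products of labels are independent uniform signs. By (\ref{cost}), trees of height $r$ have cost
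\[
O\big(rb(1+j_0^2/\theta^2)\big)=O(\alpha_c/\ell^3+d\ell)=o(\kappa).
\]
Given the measurements on a tree, the root label and the products $\sigma_i\sigma_j$ along the edges are independent. Each product has mean $\tanh(\theta s_{ij})\ge j_0/2$.

To \emph{attach} an unused tree with root $o$ to an item $i$, read $s_{io}$ and give all the leaves the guess $\hat\sigma_i\,\sign(s_{io})$. Given the labels and guesses outside the tree, each leaf $v$ has $\EE\,\xi_v=\beta\xi_i$, where the constant $\beta$ satisfies
\[
\beta\ge(1-2\Psi(\theta))(j_0/2)^r= b^{-r(1/2+o(1))}.
\]

Attach a tree to every item of $S$, then to every leaf so obtained, and so on for $k$ generations. Here $k$ is the largest integer with $\delta b^{rk}\le e^{-\eta\kappa}$. There are enough trees because their cost is $o(\kappa)$. Since $b^r=e^{O(\ell^2)}$, we have $b^{rk}=e^{(1+2\eta+o(1))\kappa}$. Return the guesses of the last generation of leaves, and independent random signs elsewhere. Correlating $\sum_i\xi_i$ with the sign of the mean of $\xi$ on $S$ gives
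\[
\EE\,\mathrm{ov}([n])\ge\tfrac12\,\delta\,(b^r\beta)^k\ge e^{-(1/2+2\eta+o(1))\kappa}.
\]
This proves the lower bound on $Q$.

The tests take $O(\ell)$ rounds. The pairs used for merging and attaching can then all be chosen at once. The running time is $O(nd)$.

\section{Properties of adaptively sampled matrices}
\label{sec:matrix}

The notation of this section is independent of the previous one. Let $(\F_t)$ be a filtration. Let $e_1,e_2,\dots$ be distinct pairs in $[n]$, with each item in at most $d$ of them. The pair $e_t$, or the decision to stop, is $\F_{t-1}$-measurable. Let $g_t$ be $\F_t$-measurable, with
\begin{equation}
\EE[e^{\lambda g_t}\mid\F_{t-1}]\le e^{\lambda^2/2}\qquad(\lambda\in\RR).
\label{subg}
\end{equation}
Let $W$ be the symmetric matrix with entry $g_t$ at $e_t$ and zeros elsewhere.

\begin{theorem}\label{thm:norm}
Let $p\to\infty$ with $\log\min(d,p/d)/\log\log p\to\infty$. There is a random set $B\subset[n]$ with $\EE|B|\le ne^{-(1-o(1))p}$ such that the principal submatrix on its complement satisfies
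\[
\|W_{B^c}\|\le(1+o(1))\sqrt{2p\log_2d},
\]
and $\sum_{j\in[n]}W_{ij}^2\le6p$ for all $i\notin B$. The error terms are uniform in $n$ and in the process.
\end{theorem}

The constant cannot be lowered, since Sec.~\ref{sec:converse} would then contradict Sec.~\ref{sec:alg}.

The difficulty is that a strategy can collect unlikely pieces from anywhere and join them afterwards. A union bound over connected sets of the final graph is therefore invalid. We split the quadratic form $u^*Wu$ according to the size of the component in which an edge appears \emph{at the time it is read}. An edge of a small component is shared among the items of that component, and the share of each item is controlled by a martingale. The edges of large components turn out to be negligible.

Throughout the section $p$ is large and
\[
\ell=\log p,\qquad\rho=(p/d)^{1/4},\qquad M=\lfloor p/\rho\rfloor .
\]
Note that $\rho$ dominates every power of $\ell$. A set is \emph{small} if it has at most $M$ items, and \emph{large} otherwise. Let $G_t$ be the graph with edges $e_1,\dots,e_t$. Let $H_t$ join any two items at distance one or two in $G_t$, and let $H_t[U]$ be its subgraph induced on $U$. These graphs are $\F_{t-1}$-measurable. For predictable coefficients $(y_t)$, (\ref{subg}) gives
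\begin{equation}
\EE\exp\Big(\sum_t y_tg_t-\frac12\sum_t y_t^2\Big)\le1 .
\label{mart}
\end{equation}

\subsection{Probes}

We need to name items in a way that is fixed before the process starts. The \emph{address} $(k)$, with $k\in[d]$, leads from an item to its $k$-th partner in order of time. The address $(k,k')$ leads to the $k'$-th partner of that partner.

A \emph{probe} consists of a set of root items, a plane tree on each root, an address on each tree edge, and a mark on each node. A root is \emph{located} at its own item from the start. Any other node is located at time $t$ if its parent is, and its address can be followed from the parent's item in $G_t$. Locations are predictable. We shall attach coefficients to a probe, with the convention that they vanish once two nodes are located at the same item.

There are at most $4^N$ plane forests with $N$ nodes. With given roots and $q$ possible marks, there are thus at most $(8d^2q)^N$ probes with $N$ nodes.

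Let $A_1\subset A_2\subset\cdots$ be sets of items, and choose roots in their union. Suppose that each item of $A_t$ is connected to a root in $H_t[A_t]$. Extending a spanning forest step by step, we find a probe whose nodes are eventually located bijectively on $\bigcup_tA_t$, and which covers $A_t$ at time $t$. We say that this probe \emph{follows} $(A_t)$.

\subsection{Edges in large components}

Call $e_t\subset U$ a \emph{$U$-late} edge if its component in $H_t[U]$ is large. Let $W^U$ be obtained from $W$ by keeping only the $U$-late edges.

\begin{lemma}\label{lem:late}
There is a set $B_1$ with $\EE|B_1|\le2ne^{-p}$ such that, for all $U\subset B_1^c$ and $b\in\RR^U$,
\begin{equation}
\|W^Ub\|\le6\sqrt{dp|U|/M}\;\|b\|_\infty .
\label{late}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix a probe with $N$ nodes and marks $(b_i,k_i)\in\{\pm1\}\times[d+1]$. It \emph{counts} $e_t$ if the two ends carry nodes $i,j$ at time $t$, and $e_t$ is at least the $k_i$-th edge at $i$ and at least the $k_j$-th edge at $j$. For each node $i$, let $X_i$ be the sum of $b_jg_t$ over the counted edges $e_t=\{i,j\}$.

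For $a\in\RR^N$, the coefficients $a_ib_j+a_jb_i$ of $\langle a,X\rangle$ have squares summing to at most $2d\|a\|^2$. By (\ref{mart}), $\EE e^{\langle a,X\rangle}\le e^{d\|a\|^2}$. Averaging over a centered Gaussian $a$ of covariance $I/(4d)$ gives $\EE e^{\|X\|^2/(8d)}\le2^{N/2}$. Hence
\begin{equation}
\PP\big(\|X\|^2>36\,dpN/M\big)\le2^{N/2}e^{-4.5\,pN/M}.
\label{tail}
\end{equation}
Let $\max(M,ne^{-p})\le N\le n$. There are at most $(enM/N)^{N/M}\le(Me^{p+1})^{N/M}$ sets of at most $N/M$ roots. Since $p/M\ge\rho\gg\ell$, there are at most $e^{2pN/M}$ probes with $N$ nodes and such roots. The event in (\ref{tail}) occurs for one of them with probability at most $e^{-2pN/M}$.

Call $U$ a \emph{violator} if (\ref{late}) fails for some $b\in\{\pm1\}^U$ and all the components of $H_t[U]$ are large at the final time. Any set for which (\ref{late}) fails contains a violator. Indeed, $b$ can be taken to be a sign vector by convexity, and small final components contain no late edge. Let $B_1$ be the union of a maximal family of disjoint violators $U^1,U^2,\dots$, with sign vectors $b^1,b^2,\dots$. Then (\ref{late}) holds outside $B_1$.

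It remains to bound $N=|B_1|$. For each $h$, let $A_t$ be the union of the large components of $H_t[U^h]$. Place a root in each large component that is disjoint from $A_{t-1}$. These components are pairwise disjoint, so there are at most $|U^h|/M$ roots. Take a probe that follows $(A_t)$. Let $k_i-1$ be the number of edges read at $i$ strictly before $i$ enters $A_t$. Inside $U^h$, this probe counts exactly the $U^h$-late edges.

Take the union of these probes over $h$, with sign marks $\epsilon_hb^h_i$, where $\epsilon_h=\pm1$. For $i\in U^h$, the variable $X_i$ is a linear form in the signs $\epsilon$, and the coefficient of $\epsilon_h$ is $(W^{U^h}b^h)_i$. If $N>0$, averaging over $\epsilon$ shows that for some choice of signs
\[
\|X\|^2\ge\sum_h\|W^{U^h}b^h\|^2>36\,dpN/M .
\]
Therefore $\EE|B_1|\le ne^{-p}+\sum_{N\ge M}Ne^{-2pN/M}\le2ne^{-p}$.
\end{IEEEproof}

\subsection{Edges in small components}

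Fix an integer $K\ge5$, and let $\mathcal U$ be the set of integer vectors with $\|u\|_\infty\le p^K$. For $u\in\mathcal U$, call $x_i=u_i^2$ the \emph{mass} of $i$, and put
\[
U_c=\{i:|u_i|\ge\rho^c\},\qquad C=1+\lfloor K\ell/\log\rho\rfloor .
\]
Thus $U_0$ is the support of $u$ and $U_C$ is empty. The \emph{class} $c(i)$ of $i\in U_0$ is the largest $c$ with $i\in U_c$. Since $\ell=\log d+\log(p/d)$, the hypothesis of Theorem~\ref{thm:norm} gives
\begin{equation}
C\le\ell,\qquad C\log\ell=o(\log d).
\label{classes}
\end{equation}

At a given time $t$, the components of the graphs $H_t[U_c]$, $0\le c<C$, are nested or disjoint. The maximal small ones are the \emph{groups}. If $v$ is in a group, its \emph{epoch} is the least $c$ for which its component in $H_t[U_c]$ is small. That component is its group. All members of a group have the same epoch, and the epoch of an item never decreases with time.

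Call $e_t=\{i,j\}$ \emph{early} if it lies inside a group at time $t$. Write $\Gamma_t$ for that group and $\mu_t$ for its total mass. For each item $v$ define
\begin{equation}
y_{v,t}(u)=\frac{u_iu_j}{\mu_t}\,\ind(e_t\text{ is early and }v\in\Gamma_t).
\label{share}
\end{equation}
For an early edge we then have
\begin{equation}
\sum_vx_v\,y_{v,t}=u_iu_j,\qquad\sum_vx_v\,y_{v,t}^2=\frac{x_ix_j}{\mu_t}.
\label{sharing}
\end{equation}

\begin{lemma}\label{lem:early}
Given $\beta>0$, there is a set $B_2$ with $\EE|B_2|\le ne^{-p+o(p)}$ such that, for all $v\notin B_2$ and $u\in\mathcal U$,
\begin{equation}
\Big|\sum_ty_{v,t}(u)g_t\Big|\le\frac p\beta+\frac\beta2\sum_ty_{v,t}(u)^2 .
\label{account}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Consider the probes with the single root $v$, at most $C(M+1)$ nodes, and integer marks bounded by $p^K$. There are $e^{O(KCM\ell)}=e^{o(p)}$ of them. At time $t$, the marks of the located nodes define a vector $\tilde u_t\in\mathcal U$, equal to zero elsewhere. The coefficients $y_{v,t}(\tilde u_t)$ are predictable. By (\ref{mart}) and Markov's inequality, they violate (\ref{account}) with probability at most $2e^{-p}$. Put $v$ in $B_2$ if this happens for some probe.

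Now let $u\in\mathcal U$ with $u_v\ne0$, the case $u_v=0$ being trivial. It suffices to find a probe with $y_{v,t}(\tilde u_t)=y_{v,t}(u)$ for all $t$. For $c\le c(v)$, let $A^c_t$ be the component of $v$ in $H_t[U_c]$ as long as this is small. When it first becomes large, extend the previous set to a connected subset of it with $M+1$ items, and keep $A_t^c$ equal to this subset from then on. Take a probe that follows $\bigcup_cA_t^c$, marked with the values of $u$.

Then $\tilde u_t$ is a restriction of $u$ whose support contains every $A_t^c$. So each small component of $v$ is the same for $\tilde u_t$ as for $u$, and each large one remains large. The group of $v$, or the absence of one, is therefore the same for both vectors, and so is (\ref{share}).
\end{IEEEproof}

\subsection{The variance of the early edges}

The constant in Theorem~\ref{thm:norm} comes from the following deterministic inequality. It expresses that no way of merging is more efficient than joining equal halves.

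\begin{lemma}\label{lem:tree}
Let a finite set with masses $x_i>0$ be split recursively in two, down to singletons. Give the elements of a subset $D$ intervals $I_i=[r_i,R_i]\subset(0,\infty)$. Let $E$ be a set of pairs in $D$ such that each $e=\{i,j\}\in E$ lies in a part of mass $\mu_e\in I_i\cap I_j$. Then
\[
\sum_{e\in E}\frac{x_ix_j}{\mu_e}\le\sum_{i\in D}x_i\Big(2+\frac14\log_2\frac{R_i}{r_i}\Big).
\]
\end{lemma}

\begin{IEEEproof}
For $e=\{i,j\}$, let $A\ni i$ and $A'\ni j$ be the two halves of the split that separates them. Their masses $a,a'$ satisfy $a+a'\le\mu_e$. Charge $e$ to $i$ if $a<r_i$, and to $j$ if $a'<r_j$.

Consider the pairs charged to a given $i$. Those with $a+a'\le r_i$ all lie in one part of mass at most $r_i$. As $\mu_e\ge r_i$, they contribute at most $x_i$. Those with $a<r_i<a+a'$ all come from one split, and contribute at most $x_ia'/(a+a')\le x_i$.

An uncharged pair has $[a,a+a']\subset I_i$ and $[a',a+a']\subset I_j$. For a given split, let $\varphi a$ and $\varphi'a'$ be the masses of the elements of $A\cap D$ and $A'\cap D$ with these properties. The uncharged pairs of this split contribute at most
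\[
\frac{\varphi\varphi'aa'}{a+a'}\le\frac{\varphi a}4\log_2\frac{a+a'}a+\frac{\varphi'a'}4\log_2\frac{a+a'}{a'} .
\]
We used $\varphi,\varphi'\le1$ and the standard bound $4y(1-y)\le h_2(y)$ for the binary entropy. Now sum over the splits. For each $i$, the intervals $[a,a+a']$ that occur have disjoint interiors and lie in $I_i$.
\end{IEEEproof}

\begin{lemma}\label{lem:var}
Uniformly over $u\in\mathcal U$,
\[
\sum_{e_t=\{i,j\}\ \mathrm{early}}\frac{x_ix_j}{\mu_t}\le\Big(\frac14+o(1)\Big)\|u\|^2\log_2d .
\]
\end{lemma}

\begin{IEEEproof}
Let $\nu_t(i)$ be the mass of the component of $i$ in $H_t[U_{c(i)}]$. It is non-decreasing in $t$. If $i$ is an end of an early edge $e_t$, then $x_i\le\nu_t(i)\le\mu_t$. We first dispose of two kinds of early edges.

If $\mu_t>dx_i$ for one end $i$, the term is at most $x_j/d$. These edges contribute at most $\|u\|^2$.

Next consider the edges with $\mu_t>\ell\,\nu_t(i)$ for one end $i$. Fix the other end $j$ and a class $c$. List all the partners $i_1,i_2,\dots$ of $j$ of class $c$ in order of time. When $\{i_k,j\}$ is read, the items $i_1,\dots,i_k$ are pairwise adjacent in $H_t$. (This is why $H_t$ is used in place of $G_t$.) Hence $\nu_t(i_k)\ge x_{i_1}+\dots+x_{i_k}$. Moreover,
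\[
\sum_k\frac{x_{i_k}}{x_{i_1}+\dots+x_{i_k}}\le1+\log(d\rho^2)\le2\ell .
\]
Summing over $j$ and $c$, these edges contribute at most $2C\|u\|^2$.

Every remaining early edge satisfies, at both of its ends,
\begin{equation}
\nu_t(i)\le\mu_t\le\min\big(dx_i,\ \ell\,\nu_t(i)\big).
\label{regular}
\end{equation}
Let $E_c$ consist of the remaining edges whose group has epoch $c$. As $t$ varies, the components of $H_t[U_c]$ are nested or disjoint, so they are parts of a recursive splitting of $U_c$. For an item $i$ incident to $E_c$, let $t^-$ and $t^+$ be the first and last times of an edge of $E_c$ at $i$. By (\ref{regular}), Lemma~\ref{lem:tree} applies to $E_c$ with
\[
I_i=[\nu_{t^-}(i),\ \ell\,\nu_{t^+}(i)].
\]
For a fixed $i$, the time intervals $[t^-,t^+]$ of different epochs are disjoint. At their endpoints $\nu_t(i)$ lies in $[x_i,dx_i]$. The terms $\log_2(R_i/r_i)$ therefore sum over $c$ to at most $\log_2d+C\log_2\ell$.

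The total is at most $\|u\|^2(\frac14\log_2d+O(C\log\ell))$, and (\ref{classes}) concludes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:norm}}

Averaging (\ref{subg}) over a Gaussian $\lambda$ gives $\EE[e^{g_t^2/4}\mid\F_{t-1}]\le\sqrt2$. So $\EE\exp(\frac14\sum_jW_{ij}^2)\le2^{d/2}$, and the set $B_3$ of items with $\sum_jW_{ij}^2>6p$ has $\EE|B_3|\le ne^{-p}$. Let $B=B_1\cup B_2\cup B_3$, where $B_2$ is defined with $\beta=\sqrt{8p/\log_2d}$.

Let $u\in\mathcal U$ be supported outside $B$. Multiply (\ref{account}) by $x_v$ and sum over $v$. By (\ref{sharing}) and Lemma~\ref{lem:var},
\[
\Big|\sum_{\text{early}}u_iu_jg_t\Big|\le(1+o(1))\|u\|^2\sqrt{\tfrac12\,p\log_2d}\, .
\]
An edge contained in $U_c$ but not in $U_{c+1}$ fails to be early exactly when it is $U_c$-late. These edges contribute $a^*W^{U_c}b$, where $b=u\ind_{U_c\setminus U_{c+1}}$ and $a=u\ind_{U_{c+1}}+b/2$. We have $\|a\|\le\|u\|$, $\|b\|_\infty\le\rho^{c+1}$ and $\rho^{2c}|U_c|\le\|u\|^2$. By Lemma~\ref{lem:late}, their total over $c$ is at most
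\[
6C\rho\sqrt{dp/M}\,\|u\|^2\le9C\sqrt{p/\rho}\,\|u\|^2=o(\sqrt p)\|u\|^2
\]
in absolute value. Each edge appears twice in the quadratic form, so
\begin{equation}
|u^*Wu|\le(1+o(1))\sqrt{2p\log_2d}\;\|u\|^2 .
\label{integer}
\end{equation}

To pass to real vectors, let $w=\|W_{B^c}\|$. Take a unit vector $z$ supported outside $B$ with $|z^*Wz|=w$. Cut its support into the layers $\{i:p^{-h-1}<|z_i|\le p^{-h}\}$, $h\ge0$. For some residue of $h$ modulo $K$, the corresponding layers carry squared norm at most $1/K$. Deleting them changes the quadratic form by at most $2K^{-1/2}w$.

What remains is a sum of pieces, each on at most $K-1$ consecutive layers. An edge between two pieces has $|z_j|\le|z_i|/p$ for one ordering of its ends. Since $\sum_j|W_{ij}|\le\sqrt{6pd}$, such edges contribute at most $2\sqrt{6pd}/p\le5$. Each piece can be rescaled so that its non-zero entries have modulus in $[p,p^K]$. Rounding toward zero then gives a vector of $\mathcal U$, with relative error at most $1/p$. By (\ref{integer}),
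\[
(1-2K^{-1/2}-2/p)\,w\le(1+o(1))\sqrt{2p\log_2d}+5 .
\]
This holds for each fixed $K$. Letting $K$ tend to infinity slowly enough proves the theorem. \hfill$\blacksquare$

\section{Limits of adaptive strategies}
\label{sec:converse}

Whatever the strategy, the rule for choosing pairs cancels in Bayes' formula. The posterior law of the labels is thus the Ising measure
\begin{equation}
\mu(\sigma)\propto\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i\Big)
\label{ising}
\end{equation}
with $h=0$. Here $J$ is symmetric, $J_{ij}=\theta s_{ij}$ on the pairs read, and $J_{ij}=0$ elsewhere.

\subsection{A covariance bound}

To obtain the exact constant we need a bound that holds up to $\|J\|=1$. The following criterion and its proof by two-spin estimates follow Wang \cite{Wang}. We include the argument in the form we need.

\begin{lemma}\label{lem:cov}
There are absolute constants $\epsilon_0,C_0>0$ with the following property. Suppose that $\max_i\sum_jJ_{ij}^2\le\epsilon\le\epsilon_0$ and that $\gamma=1-\|J\|-C_0\epsilon>0$. Then for every field $h$, the covariance matrix of (\ref{ising}) has norm at most $1/\gamma$.
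\end{lemma}

\begin{IEEEproof}
Let $m_i$ be the mean of $\sigma_i$ given the other spins, and $v_i=1-m_i^2$. Let $\partial_if$ be half the difference between the values of $f$ at $\sigma_i=1$ and $\sigma_i=-1$. The operator $D_if=(\sigma_i-m_i)\partial_if$ subtracts from $f$ its mean given the other spins, so it is an orthogonal projection in $L^2(\mu)$. Put $\mathcal E_i=\EE(D_if)^2=\EE v_i(\partial_if)^2$. We claim that for $i\ne j$,
\begin{equation}
\EE[D_ifD_jf]+J_{ij}\EE[v_iv_j\partial_if\partial_jf]\ge-O(J_{ij}^2)(\mathcal E_i+\mathcal E_j).
\label{two}
\end{equation}

By conditioning, it suffices to treat two spins with a small coupling $\zeta$ and arbitrary fields $h_1,h_2$. Put $\bar v_i=\cosh^{-2}h_i$. Uniformly in the fields, $v_i=\bar v_i(1+O(\zeta))$, and $\mu$ equals the product $\mu_1\mu_2$ of its marginals up to a factor $1+O(\zeta)$. From $\sigma_i-m_i=\sigma_iv_i/(1+\sigma_im_i)$ we get
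\begin{align*}
\mu(\sigma)(\sigma_1-m_1)(\sigma_2-m_2)&=\frac{\sigma_1\sigma_2}4\,v_1v_2\,\frac{\mu_1(\sigma_1)\mu_2(\sigma_2)}{\mu(\sigma)}\\
&=\frac{\sigma_1\sigma_2}4\,\bar v_1\bar v_2(1+O(\zeta)).
\end{align*}
The sum of this expression over $\sigma$ is
\[
-\EE[(\sigma_1-m_1)m_2]=-\partial_1m_2\,\EE v_1=-\zeta\bar v_1\bar v_2(1+O(\zeta)).
\]
Write $\partial_1f=c_1+c\sigma_2$ and $\partial_2f=c_2+c\sigma_1$. On the left side of (\ref{two}), the terms $\pm\zeta\bar v_1\bar v_2c_1c_2$ cancel. What remains is $\bar v_1\bar v_2$ times
\begin{align*}
&c^2+O(\zeta)|c|(|c|+|c_1|+|c_2|)+O(\zeta^2)|c_1c_2|\\
&\qquad\ge c^2/2-O(\zeta^2)(c_1^2+c_2^2).
\end{align*}
Since $c_i^2\le2(\partial_if)^2+2c^2$ and $\bar v_i\le1$, this proves (\ref{two}).

Let $\mathcal L=\sum_iD_i$ and $\mathcal E=\sum_i\mathcal E_i=\EE[f\mathcal Lf]$. The vector $y=(v_i\partial_if)_i$ satisfies $\EE\|y\|^2\le\mathcal E$. Summing (\ref{two}) gives
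\[
\EE(\mathcal Lf)^2\ge\mathcal E-\EE[y^*Jy]-C_0\epsilon\,\mathcal E\ge\gamma\,\mathcal E .
\]
So all non-zero eigenvalues of $\mathcal L$ are at least $\gamma$. Its kernel consists of the constants, whence $\mathrm{Var}(f)\le\mathcal E/\gamma$. Apply this to $f=\langle z,\sigma\rangle$, for which $\mathcal E\le\|z\|^2$.
\end{IEEEproof}

\subsection{Proof of the upper bounds}

Fix $\eta\in(0,1)$ and a strategy. Let $\F_t$ be generated by the labels, the private randomness and the first $t$ answers. Apply Theorem~\ref{thm:norm} to the noise $g_{ij}$ on the pairs read, with
\[
p=(1-\eta)\,\frac{\alpha_c}{2\log_2d}.
\]
Its hypothesis follows from (\ref{regime}). The matrix $J-\theta W$ has at most $d$ non-zero entries per row, each of modulus $\theta^2$. Therefore
\begin{align*}
\|J_{B^c}\|&\le\sqrt{1-\eta}+o(1),\\
\sum_jJ_{ij}^2&\le12p\theta^2+2d\theta^4=o(1)\qquad(i\notin B).
\end{align*}
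For small $\theta$, Lemma~\ref{lem:cov} applies to $J_{B^c}$ with $\gamma\ge\eta/4$.

Now hold $J$ and $B$ fixed, and let $\sigma'$ be a sample from the posterior. Given its values on $B$, the other spins follow (\ref{ising}) with couplings $J_{B^c}$ and fields $h_i=\sum_{j\in B}J_{ij}\sigma'_j$. By Cauchy--Schwarz, $h_i^2$ is at most the number of partners of $i$ in $B$, so $\|h\|^2\le d|B|$. The mean vector of (\ref{ising}) vanishes at $h=0$, and its Jacobian in $h$ is the covariance matrix. Its norm is thus at most $\|h\|/\gamma$. Adding the conditional covariance and the square of the conditional mean gives
\[
\Lambda:=\big\|\EE_\mu[\sigma'\sigma'^*]\big\|\le\gamma^{-1}+(1+d\gamma^{-2})|B| .
\]
The left side depends only on the observations. Taking expectations,
\[
\EE\Lambda\le4/\eta+ne^{-(1-o(1))p}.
\]
If $S$ and $\hat\sigma$ are determined by the observations, the posterior mean of $\mathrm{ov}(S)^2$ is at most $\Lambda/|S|$. Taking $S=[n]$ gives $Q^2\le e^{-(1-o(1))p}$. Taking $|S|\ge\delta n$ with $\EE\,\mathrm{ov}(S)\ge0.9$ gives $0.81\,\delta\le e^{-(1-o(1))p}$. Since $\eta$ is arbitrary, Theorem~\ref{thm:main} follows. \hfill$\blacksquare$

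The same upper bounds hold, in the regime (\ref{regime}), for the censored block model \cite{ABBS}. There $s_{ij}=\pm1$ has mean $\sigma_i\sigma_j\tanh\theta$, and $\alpha_c=\tanh^{-2}\theta$. The couplings are again $\theta s_{ij}$, and the centered measurements satisfy (\ref{subg}) by Hoeffding's lemma. We do not claim that the bounds are tight for that model.

\section{Conclusion}

For two clusters and weak Gaussian measurements, we have found the exact exponents of the best overlap and of the reliable fraction available to an adaptive experimenter in the regime (\ref{regime}). Both quantities are positive where every fixed design fails. They remain exponentially small in $\alpha_c/\log d$ for budgets as large as $\alpha_c^{1-\epsilon}$, so in this model adaptivity cannot replace a polynomial factor in the sampling rate of \cite{SLKZ} if a fixed overlap is required. The optimal exponents come from repeated doubling, and the matrix inequality shows that no other use of the answers improves on it.

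Our proofs do not cover bounded budgets, budgets proportional to $\alpha_c$, or more than two clusters. It would also be interesting to find the exponents for bounded measurements, where the first levels of the hierarchy cannot carry the required couplings.

\end{document}
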